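# Locating the singularities of a Lévy moving average kernel from high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a moving average driven by a symmetric pure jump Lévy process with infinite activity and Blumenthal–Getoor index below 2. Its kernel has finitely many power singularities and is otherwise sufficiently smooth. From observations with step $1/n$ on a fixed, sufficiently long interval we recover the number of singularities, and we estimate the location and the power of each of them at a polynomial rate. The exponent for the locations has three regimes, and its largest value is $1+1/\beta$. For $\beta$-stable drivers with $\beta\ge1$, and for part of the range $\beta<1$, we show that the exponents are minimax optimal, except possibly for the locations in one explicit range of small powers. With a Brownian driver, weak singularities cannot be located consistently.

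## 1 Introduction

Much of the high frequency theory of Lévy driven processes concerns moving averages with stationary increments,
$$X_t=\int_{-\infty}^t\big(g(t-s)-g_0(-s)\big)\,dL_s .\tag{1.1}$$
Here $L$ is a symmetric Lévy process with Lévy measure $\nu$ and no Gaussian part. Its Blumenthal–Getoor index is $\inf\{r\ge0:\int_{-1}^1|x|^r\nu(dx)<\infty\}$. The standard statistics are the power variations of the increments
$$\Delta^n_{i,k}X=\sum_{j=0}^k(-1)^j\binom kj X_{(i-j)/n}.$$
Basse-O'Connor, Lachièze-Rey and Podolskij [1] found their limits when $g$ is singular only at the origin. Ljungdahl and Podolskij [13] allowed singular points $0=\theta_0<\dots<\theta_l$, at which $g(t)\sim c_z|t-\theta_z|^{\alpha_z}$. A jump of $L$ at time $s$ then leaves an echo in $X$ at each time $s+\theta_z$. Put
$$\alpha=\min_z\alpha_z,\qquad \mathcal A=\{z:\alpha_z=\alpha\},\qquad d_z=\alpha_z-\alpha .$$

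**Theorem 1.1** ([13, Theorem 2.2(i)]). *Assume the regularity and integrability conditions of [13]. Let $p$ exceed the Blumenthal–Getoor index, and let $\max_z\alpha_z<k-1/p$. Along any subsequence on which the fractional parts $\{n\theta_z\}$, $z\in\mathcal A$, converge, $n^{\alpha p}\sum_{i=k}^n|\Delta^n_{i,k}X|^p$ converges stably to*
$$\sum_{z\in\mathcal A}|c_z|^p\sum_{s\in[-\theta_z,1-\theta_z]}|\Delta L_s|^p\,V^z_s,$$
*with explicit random weights $V_s^z$.*

Singularities outside $\mathcal A$ are absent from this limit. The same happens for the Brownian models of Gärtner and Podolskij [5], whose feasible central limit theorem presupposes knowledge of the $\theta_z$. This leaves two questions. Which of the feedback times $\theta_z$ can be found from the data, and how accurately?

We show that, with an infinitely active pure jump driver and a sufficiently long fixed interval, all of them can be found. Suppose for instance that $L$ is $\beta$-stable with $1\le\beta<2$, and let $d=\max(d_0,d_z)$. Up to a factor $n^\gamma$, with $\gamma>0$ arbitrary, we estimate $\theta_z$ with the following error.

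| Range of $d$ | Error |
|---|---|
| $d\le1/\beta$ | $n^{-(1+1/\beta-d)}$ |
| $1/\beta\le d\le3/2$ | $n^{-(1/\beta-1/2)/(d-1/2)}$ |
| $d\ge3/2$ | $n^{-(1/\beta-1/2)(1-(d-3/2)/\lambda)}$ |

The number $\lambda>d$ measures the smoothness of the remainder of the kernel. The number of singularities, their powers and coefficients, and the remainder are all unknown. We prove that these exponents are optimal, except possibly when $\alpha<\max(\alpha_0,\alpha_z)\le1-1/\beta$. For a Brownian driver, no consistent estimator exists once $d>1/2$.

To our knowledge no rates were available for this problem. Nonparametric kernel estimation [2, 9] uses a growing time horizon. The fixed-horizon results [15, 16] treat linear fractional stable motions and sums of independent ones, which have no delays. Delays have been estimated in other models, such as diffusion-type delay equations [10] and pairs of continuous semimartingales [7].

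Several earlier ideas enter our work. The level $n^{1/2-1/\beta}$ is the rate for the drift of a stable process [14, 11]. At this noise level, the last two lines of the table correspond to the rates for cusps and change points in Gaussian white noise [3, 6]. Our estimator uses a multiresolution check of residuals in the spirit of Davies and Kovac [4], with Huber's clipping [8]. The new difficulty is that the signal is generated by the same unobserved jumps as the noise, through an unknown kernel that need not be invertible.

Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

Fix $\beta\in(0,2)$, $\delta\in(0,1)$ and $\sigma>1+1/\beta$, and set
$$\kappa=1/\beta-1/2,\qquad q=\lceil\sigma\rceil,\qquad k=2q+2,\qquad m=\lceil\sigma/\delta\rceil .$$
We write $\hat f(\xi)=\int e^{-\mathrm i\xi t}f(t)\,dt$, and $H^s$ for the $L^2$-Sobolev spaces. For $0<a<k$ and $c\in\mathbb C$ define
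$$E_{a,c}(t)=\frac1\pi\operatorname{Re}\int_0^\infty c\,\xi^{-a-1}\Big(e^{\mathrm i\xi t}-\mathbf 1_{\{\xi\le1\}}\sum_{j<k}\frac{(\mathrm i\xi t)^j}{j!}\Big)d\xi .$$
Its Fourier transform equals $c\xi^{-a-1}$ on $(0,\infty)$. Every function $b_+t_+^a+b_-t_-^a$ is of this form up to a polynomial, including for integer $a$. For $c\in\mathbb C^{q+1}$ put $S_{a,c}=\sum_{j=0}^qE_{a+j,c_j}$. Fix $\zeta\in C_c^\infty(-\delta/4,\delta/4)$ equal to 1 on $[-\delta/8,\delta/8]$.

Let $\mathcal G$ be the class of functions
$$G=\sum_{z=0}^le_z(\cdot-\theta_z),\qquad e_z=\zeta S_{\alpha_z,c_z},\qquad l\ge0,$$
whose parameters satisfy the following conditions.

1. $0=\theta_0<\dots<\theta_l\le1$, with gaps at least $\delta$.
2. $\delta\le\alpha_z\le\sigma-1-1/\beta$ and $d_z\in\{0\}\cup[\delta,\infty)$.
3. $|c_{z,0}|\ge\delta$ and $|c_{z,j}|\le1/\delta$.
4. $\beta(\alpha+2)\ge2$, which is automatic for $\beta\ge1$.

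**Assumption (L):** $L$ is symmetric and has no Gaussian part, $\nu(\mathbb R)=\infty$, and the Blumenthal–Getoor index is at most $\beta$.

**Assumption (G):** We observe $X_{i/n}$, $0\le i\le nT$, where
$$X_t=\int G(t-s)\,dL_s+Y_t,\qquad G\in\mathcal G,$$
and $Y$ has paths in $H^\sigma[0,T]$. The process $Y$ may depend on $L$ in any way.

**Remark 2.1.** The process (1.1) has this form if $g-G\in H^\sigma_{\rm loc}(\mathbb R)$, $g$ is $C^q$ on $[2,\infty)$, and
$$\int_2^\infty\!\!\int\big(|x\bar g(s)|^2\wedge1\big)\,\nu(dx)\,ds<\infty,\qquad \bar g(s)=\max_{1\le j\le q}\sup_{u\ge s}|g^{(j)}(u)| .$$
Indeed, $Y-Y_0$ then exists as a Hilbert space valued integral.

Suppose that $g$ is smooth off the points $\theta_z$. Suppose also that it equals $t_+^{\alpha_0}f_0(t)$ near 0, and $|t-\theta_z|^{\alpha_z}f_z(t)$ plus a smooth function near $\theta_z$ for $z\ge1$. Here the $f_z$ are smooth, $f_z(\theta_z)\ne0$, and $\alpha_z\notin2\mathbb N$ for $z\ge1$. Then Taylor expansion of the $f_z$ produces $G$. After a choice of time unit, conditions 1–3 hold for small $\delta$ and large $\sigma$.

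Put $\lambda=\sigma-\alpha-1$ and define the continuous decreasing functions
$$\rho(d)=\begin{cases}1+1/\beta-d,& d\le\min(1/\beta,3/2),\\ \kappa/(d-1/2),&1/\beta\le d\le3/2,\\ \kappa\big(1-\frac{d-3/2}\lambda\big),&d\ge3/2,\end{cases}\qquad \tilde\rho(d)=\begin{cases}1/\beta-d,&d\le1/2,\\ \kappa\big(1-\frac{d-1/2}\lambda\big),&d\ge1/2.\end{cases}$$
Both are positive at every $d_z$.

**Theorem 2.2.** *Let $T\ge4m+10$ and $\gamma>0$. There are estimators $\hat l$, $\hat\theta_z$, $\hat\alpha_z$, depending only on the observations and on $(\beta,\delta,\sigma,\gamma)$, with the following property. Under (L) and (G), with probability tending to one,*
$$\hat l=l,\qquad|\hat\theta_z-\theta_z|\le n^{-\rho(d_0\vee d_z)+\gamma},\qquad|\hat\alpha_z-\alpha_z|\le n^{-\tilde\rho(d_z)+\gamma}\quad\text{for all }z.\tag{2.1}$$
*For each $L$, the convergence is uniform over $G\in\mathcal G$ and over any family of processes $Y$ whose $H^\sigma[0,T]$-norms are tight.*

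The lower bounds are local, and they hold within the model (1.1) with $g_0=0$. Let
$$g=\sum_{z=0}^le_z(\cdot-\theta_z),\qquad e_0(t)=t_+^{\alpha_0}f_0(t),\qquad e_z(t)=|t|^{\alpha_z}f_z(t)\quad(z\ge1).\tag{2.2}$$
Here $0=\theta_0<\dots<\theta_l<1$, $0<\alpha_z<\sigma-1-1/\beta$, $f_z\in C_c^\infty(\mathbb R)$ and $f_z(0)\ne0$. For $z\ge1$ we also require $\alpha_z\notin2\mathbb N$ and $\operatorname{supp}f_z\subset(-\theta_z,\infty)$.

For small $\iota>0$, let $\mathcal N$ be the set of kernels obtained from $g$ in two steps. First change $\theta_1,\dots,\theta_l$ and the powers by at most $\iota$, keeping equal powers equal. Then add a function with $H^\sigma$-norm at most $\iota$ and support in $[0,1+\max\operatorname{supp}g]$.

**Theorem 2.3.** *Let $T,\gamma>0$. In (i) and (ii), let $L$ be symmetric $\beta$-stable. The infima run over all estimators based on $(X_{i/n})_{0\le i\le nT}$.*

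*(i) If $z\ge1$ and $\alpha_0\vee\alpha_z\notin(\alpha,1-1/\beta]$, then*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal N}\ \mathbb P\big(|\hat\theta-\theta_z|\ge n^{-\rho(d_0\vee d_z)-\gamma}\big)\ge\tfrac12 .$$

*(ii) For every $z$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\alpha}\ \sup_{\mathcal N}\ \mathbb P\big(|\hat\alpha-\alpha_z|\ge n^{-\tilde\rho(d_z)-\gamma}\big)\ge\tfrac12 .$$
*In both statements the exponents are evaluated at $g$.*

*(iii) If $L$ is a Brownian motion, $z\ge1$ and $d_0\vee d_z>1/2$, then no estimator of $\theta_z$ is consistent at every kernel in $\mathcal N$.*

If $\beta(\alpha+2)>2$ and $\delta,\iota$ are small, then $\mathcal N$ lies in the model of Theorem 2.2. For $T\ge4m+10$ the two theorems therefore determine the local minimax exponents, apart from the range excluded in (i).

**Remark 2.4** (An example). Let $L$ be a Cauchy process and let $l=1$. If $\alpha_1=\alpha_0$, the optimal exponent for $\theta_1$ is 2, so the error is far below the sampling step. It is 1 for $\alpha_1=\alpha_0+1$, and $1/2$ for $\alpha_1=\alpha_0+3/2$. In the last two cases $\theta_1$ does not appear in Theorem 1.1, and with a Brownian driver it cannot be estimated consistently.

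**Remark 2.5** (What is left open). We do not remove the factor $n^\gamma$, and Theorem 2.2 does not cover short horizons. In the range excluded in Theorem 2.3(i), which is empty for $\beta\le1$, we have only the upper bound. If condition 4 fails at the true index of $L$, Theorem 2.2 applies with a larger $\beta$, such as $\beta=1$, but we do not claim optimality. The estimator is defined by an exhaustive search and is not designed for computation.

## 3 Proofs

In Sections 3.1–3.3 we take $T=4m+10$, discarding any later observations. We put $\ell=\log n$ and fix $\eta>0$, small in terms of $(\beta,\delta,\sigma,\gamma)$. Constants do not depend on $n$ or on the kernels. Constants that multiply $\eta$ in an exponent do not depend on $\eta$ either. Throughout, $n$ is large.

We write $\Theta=\{\theta_0,\dots,\theta_l\}$ and $\theta_*=\min_{z\in\mathcal A}\theta_z$. Objects attached to $G'$ or $G^\circ$ carry the same superscript.

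The plan is to construct, for each candidate kernel, a filter that turns $X$ into a process with short memory. The candidate is accepted if, after finitely many fitted jumps have been subtracted, the filtered data show no common echo of these jumps at any lag or scale. We then show that a wrong candidate can pass only for a very small set of jump times.

### 3.1 Deterministic estimates

A smooth function $b$ is a *symbol of order $\mu$* if $|b^{(r)}(\xi)|\le C_r(1+|\xi|)^{\mu-r}$ for all $r$. Integration by parts on dyadic frequency blocks gives two standard facts about its inverse Fourier transform $\check b$.

* **(S1)** Away from the origin, $\check b$ is smooth and rapidly decreasing with all its derivatives. If $b=0$ on $[-n^\eta,n^\eta]$, then $|\check b(t)|\le C_N(n|t|)^{-N}$ for $|t|\ge1$ and all $N$.
* **(S2)** If $\mu>-1$ and $\operatorname{supp}b\subset[-5n,5n]$, then $|\check b^{(r)}(t)|\le C_r(|t|+1/n)^{-\mu-1-r}$.

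The function $E_{a,c}$ is jointly continuous in $(t,a,c)$. For $t\neq0$ it is jointly smooth, and it is real analytic in $t$, as is $\partial_aE_{a,c}$. Moreover, $E_{a,c}(h\,\cdot)-h^aE_{a,c}$ is a polynomial of degree less than $k$. Consequently
$$|\Delta^n_{i,k}G(\cdot-s)|\le Cn^{-\alpha}\big(1+n\operatorname{dist}(i/n-s,\Theta)\big)^{-1}.\tag{3.1}$$
Also, $\hat e_z$ is a symbol of order $-\alpha_z-1$. As $\xi\to+\infty$ it differs from $\sum_jc_{z,j}\xi^{-\alpha_z-1-j}$ by a rapidly decreasing function.

The first result shows that samples near a singularity determine its location and power in a stable way.

**Proposition 3.1.** *For each integer $k'\ge k$ there is $C_0$ with the following property. Let $G,G'\in\mathcal G$, $s,s'\in\mathbb R$, $C_0/n\le h\le1/C_0$ and $h\le|x/x'|\le1/h$. Suppose that on every interval of length $4h$ the function $xG(\cdot-s)-x'G'(\cdot-s')$ differs by at most $\mu$, at the points of $\mathbb Z/n$, from a polynomial of degree at most $k'$. If $\omega:=\mu/(|x|h^{\alpha_z})\le1/C_0$, then for some $z'$*
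$$h^{-1}|s+\theta_z-s'-\theta'_{z'}|+|\alpha_z-\alpha'_{z'}|\le C_0\,\omega .$$

*Proof.* Consider $a,a'\in[\delta,\sigma-1]$, $u\in\mathbb R$, and coefficients with
$$|c_0|\ge\delta,\qquad|c_j|,|c'_j|\le1/\delta,\qquad|c'_j|\le\delta^{-2}|c'_0| .$$
Put $\Delta=|u|+|a-a'|+|c-c'|$. We claim that, on every sufficiently fine equidistant grid of $[-2,2]$,
$$\inf_{\deg P\le k'}\ \max_{\rm grid}\big|S_{a,c}-S_{a',c'}(\cdot-u)-P\big|\ge C^{-1}\min(1,\Delta).\tag{3.2}$$

The decay of the Fourier transform of $\zeta S_{a,c}$ shows that $S_{a,c}$ is not $C^{k-1}$ near 0. The Arzelà–Ascoli theorem therefore gives the following fact.

$(*)$ On sufficiently fine grids, and modulo polynomials of degree at most $k'$, the function $S_{a,c}$ stays a fixed positive distance from all functions whose $k$th derivative obeys a given bound.

This proves (3.2) for $|u|\ge3$. Suppose that (3.2) fails along a sequence with $|u|\le3$ and mesh tending to 0, the ratio of the left side to $\min(1,\Delta)$ tending to 0. We may assume that the parameters converge. In the limit, $S_{a,c}-S_{a',c'}(\cdot-u)$ is a polynomial on $[-2,2]$. This forces $u=0$ and $c'_0\ne0$. By analyticity the identity holds on $\mathbb R$, and Fourier transformation gives $(a,c)=(a',c')$. Thus $\Delta\to0$ along the sequence.

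Divide by $\Delta$ and pass to the limit on $1\le|t|\le2$. We obtain $(\dot u,\dot a,\dot c)\ne0$ such that
$$\dot u\,\partial_tS_{a,c}+\dot a\,\partial_aS_{a,c}+S_{a,\dot c}$$
equals a single polynomial there, and hence on $\mathbb R\setminus\{0\}$. As a distribution, it is a polynomial plus a distribution supported at 0. Its Fourier transform on $(0,\infty)$ is
$$(\mathrm i\dot u\xi-\dot a\log\xi)\sum_jc_j\xi^{-a-1-j}+\sum_j\dot c_j\xi^{-a-1-j},$$
and this must be a polynomial. It tends to 0 at infinity, so it vanishes. Comparing orders of growth gives $\dot u=0$, $\dot a=0$ and $\dot c=0$. This contradiction proves (3.2).

Now substitute $s+\theta_z+ht$ for the time variable and divide by $|x|h^{\alpha_z}$. If no point of $s'+\Theta'$ lies within $\delta/16$ of $s+\theta_z$, the rescaled $G'$-term has $k$th derivative at most $Ch^{k-1-\alpha_z}\le C$ on $[-2,2]$. By $(*)$ this is impossible when $C_0$ is large.

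So there is such a point $s'+\theta'_{z'}$. Interchanging the two kernels if necessary, we may assume $|x'|h^{\alpha'_{z'}}\le|x|h^{\alpha_z}$. The interchange only decreases $\omega$. Both cutoffs equal 1 on the interval in question. Modulo polynomials, the rescaled function is then of the form in (3.2), which gives the assertion. ∎

Taking $c'=0$ in (3.2) and $h=C_0/n$, we also obtain
$$\max_{i:\,|i/n-s-\theta_*|\le C/n}|\Delta^n_{i,k}G(\cdot-s)|\ge C^{-1}n^{-\alpha}.\tag{3.3}$$
Indeed, a sequence of bounded length with small $k$th differences is close to a polynomial.

Next, define
$$p(\xi)=\sum_{z\in\mathcal A}c_{z,0}e^{-\mathrm i\theta_z\xi},\qquad p^*(\xi)=\sum_{z\in\mathcal A}\overline{c_{z,0}}\,e^{-\mathrm i\theta_z\xi}.$$
The function $p$ may have zeros, so we cannot divide by $\hat G$. However, $pp^*$ has real coefficients, and this is enough. Let $\Sigma$ be the set of sums of $2m-1$ elements of $\Theta$.

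**Lemma 3.2.** *There is a real distribution $Q$, supported in $[-1,2m]$, with the following properties.*

*(i) $\hat Q=\sum_{\tau\in\Sigma}e^{-\mathrm i\tau\xi}\hat Q_\tau$, where the $\hat Q_\tau$ are symbols of order $\alpha+1$.*

*(ii) $\hat Q(\xi)=\xi^{\alpha+1}\big(p^{m-1}(p^*)^m+O(\xi^{-\delta})\big)$ for $\xi\ge1$.*

*(iii) $Q*G=\Pi+\Gamma$, where $\Pi$ is a signed measure on $\Sigma+\Theta$ of total variation at most $C$, and $\|\Gamma\|_{H^{\sigma-1}}\le C$.*

*Proof.* For $\xi>0$ write $\xi^{\alpha+1}\hat G=p+p_1$, so that $p_1=O(\xi^{-\delta})$ at infinity. Consider
$$\xi^{\alpha+1}(p^*)^m\sum_{j=0}^{m-1}p^{m-1-j}(-p_1)^j .$$
Its product with $\hat G$ is $(pp^*)^m-(-p_1p^*)^m=(pp^*)^m+O(\xi^{-\sigma})$.

Cut this function off smoothly near 0 and extend it to $\xi<0$ by conjugate symmetry. The result has the form in (i). Multiply the inverse transform of each symbol by $\zeta$, which by (S1) changes the symbol by a Schwartz function. This defines $Q$. Since $(pp^*)^m$ has real coefficients, it is the Fourier transform of a real measure $\Pi$. Hence $\hat Q\hat G-\hat\Pi=O((1+|\xi|)^{-\sigma})$ on both half-lines. ∎

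**Lemma 3.3.** *Let $V$ be a product of at most $2m$ factors equal to $p$ or $p^*$, and let $I$ be a bounded interval. Then every complex $v\in L^2(\mathbb R)$ satisfies*
$$\|v\|_2\le C_I\big(\|V\hat v\|_2+\|v\|_{L^2(\mathbb R\setminus I)}\big).$$

*Proof.* It suffices to treat one factor and $v$ supported in $I$. The function with transform $p\hat v$ is $\sum_{z\in\mathcal A}c_{z,0}v(\cdot-\theta_z)$. Its first coefficient has modulus at least $\delta$, and the other shifts exceed the first by at least $\delta$. We can therefore solve for $v$ from left to right on successive intervals of length $\delta$. The number of steps is bounded. ∎

Fix an even smooth $\chi$ with values in $[0,1]$, equal to 1 on $[-4,4]$ and supported in $[-5,5]$. Let $\hat\chi_n=\chi(\cdot/n)$. Define
$$Au(t)=\frac1n\sum_{i=0}^{nT}(Q*\chi_n)(t-i/n)\,u(i/n),\qquad W=[2m+2,\,T-2].$$

**Lemma 3.4.** *Let $G,G'\in\mathcal G$.*

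*(i) For $t\in W$ and $s\in[-2,T+1]$,*
$$\big|A[G(\cdot-s)](t)-(\Gamma*\chi_n)(t-s)\big|\le Cn\big(1+n\operatorname{dist}(t-s,\Sigma+\Theta)\big)^{-\alpha-2}.$$

*(ii) If $G(\cdot-s)$ is supported in $[0,T]$, then for all $t\in\mathbb R$ and $r\ge0$,*
$$\big|\partial_t^rA'[G(\cdot-s)](t)\big|\le C_r\big(\operatorname{dist}(t-s,\Sigma'+\Theta)+1/n\big)^{-\alpha'-2-r}.$$

*(iii) $\|AY\|_{H^\lambda(W)}\le C\|Y\|_{H^\sigma[0,T]}$.*

*Proof.* Extend $Y$ boundedly to an element of $H^\sigma(\mathbb R)$ with support in a fixed compact set. At distance at least 1 from $\operatorname{supp}Q$, the function $Q*\chi_n$ and its derivatives are $O(n^{-N})$ for every $N$. On $W$ we may therefore extend the sum defining $A$ to all $i\in\mathbb Z$. By Poisson summation, the extended operator maps $u$ to the function with Fourier transform
$$\hat Q(\xi)\chi(\xi/n)\sum_{j\in\mathbb Z}\hat u(\xi+2\pi jn).$$
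On the support of $\chi(\xi/n)$ we have $|\xi+2\pi jn|\ge|j|n$.

In (i), the term $j=0$ gives $(\Pi+\Gamma)*\chi_n(t-s)$, and $\Pi*\chi_n$ obeys the stated bound. For $j\ne0$, the function $\hat Q_\tau(\xi)\chi(\xi/n)\hat e_z(\xi+2\pi jn)$ is $(|j|n)^{-\alpha-1}$ times a symbol of order $\alpha+1$. Apply (S2) and sum over $j,\tau,z$.

In (ii), the corresponding function is $(1+|j|)^{-1-\delta}$ times a symbol of order $\alpha'+1$ for every $j$. Again (S2) applies.

Part (iii) follows from the Cauchy–Schwarz inequality, because $\sum_j(1+|\xi+2\pi jn|)^{-2\sigma}\le C(1+|\xi|)^{-2\sigma}$ for $|\xi|\le5n$. ∎

### 3.2 The estimator

In the supremum norm, $G$ is a Hölder function of its parameters. Hence there are a constant $D_0$ and sets $\mathcal G_n\subset\mathcal G$, with at most $n^{D_0}$ elements, that have the following property. For each $G\in\mathcal G$, some $G^\circ\in\mathcal G_n$ has the same $l$, has parameters within $1/n$ of those of $G$, and satisfies $\|G-G^\circ\|_\infty\le n^{-3\sigma}$.

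Put
$$\varepsilon=n^{-\kappa+6\eta/\beta},\qquad b=\varepsilon\sqrt n,\qquad\psi(y)=\max(-b,\min(y,b)).$$
A dyadic interval $I\subset W$ with $n^{-2}\le|I|\le1$ is called *quiet* for a function $y$ if
$$\big|\{t\in I:|y(t)|>b\}\big|\le|I|/4\qquad\text{and}\qquad\Big|\int_I\psi(y(t))\,dt\Big|\le\varepsilon|I|^{1/2}.\tag{3.4}$$
Let $B(y)$ be the union of the sets $\{t:\operatorname{dist}(t,I)\le n^{2\eta}|I|\}$ over all such intervals that are not quiet.

Let $M$ be an upper bound, over $G,G'\in\mathcal G$, for the cardinality of
$$(\Theta\cup\Theta')+\Sigma'+\big(\{0\}\cup(\Theta-\theta'_*)\cup(\theta'_*-\Theta)\big).\tag{3.5}$$
Set
$$K_0=\lceil2/\eta\rceil,\qquad K_1=\lceil(D_0+1)/\eta\rceil,\qquad K=(M^2+1)K_1+MK_0+1 .$$
Fix disjoint closed intervals $I_1,\dots,I_K$ of positive length in $[2m+5,\,2m+5+\delta/2]$.

A candidate $G'\in\mathcal G_n$ is *accepted* if there are $t'_j\in I_j$, $x'_j$ with $\ell^{-1}\le|x'_j|\le1$, and $f$ with $\|f\|_{H^{\lambda'}(W)}\le\ell^3$, such that the following three conditions hold for
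$$y=A'\Big[X-\sum_{j=1}^Kx'_jG'(\cdot-t'_j)\Big]-f .$$

* **(T1)** $\max_i|\Delta^n_{i,k}X|\le\ell^4n^{-\alpha'}$. For each $j$ there is $i$ with $|i/n-t'_j-\theta'_*|\le\ell/n$ and $|\Delta^n_{i,k}X|\ge\ell^{-1}n^{-\alpha'}$.
* **(T2)** $|B(y)|\le n^{-\eta}$.
* **(T3)** For every $\tau\in\mathbb Z/n$, at most $K_0$ of the points $t'_j+\tau$ belong to $B(y)$.

The estimator returns the parameters of the first accepted candidate in a fixed enumeration. It is arbitrary if no candidate is accepted. The acceptance regions are projections of Borel sets, so they are universally measurable.

### 3.3 Proof of Theorem 2.2

Only jumps in $[-2,T+1]$ affect $X-Y$. With probability tending to one, they are all bounded by $\ell$ and $\|Y\|_{H^\sigma}\le\ell$. We therefore restrict $\nu$ to $[-\ell,\ell]$ and assume this bound on $Y$. Sobolev embedding then gives $|\Delta^n_{i,k}Y|\le C\ell n^{1/2-\sigma}\le C\ell n^{-\alpha-1}$.

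For $a\in\{\ell^{-9},\ell\}$, let $X^{(a)}$ be the part of $X-Y$ generated by the jumps of modulus at most $a$. By (3.1), $n^\alpha\Delta^n_{i,k}X^{(a)}$ is a symmetric Poisson integral with jumps bounded by $Ca$ and variance at most $C\ell^2/n$. Since $\cosh u-1\le u^2$ on $[-1,1]$, its exponential moments at $\pm1/(Ca)$ are bounded. Hence, with probability tending to one,
$$\max_i|\Delta^n_{i,k}X^{(a)}|\le Ca\ell^2n^{-\alpha}.\tag{3.6}$$

We use two facts about the Poisson process of jumps [12, Chapters 4 and 18].

* *Mecke's formula.* The expected sum, over ordered $K$-tuples of distinct jumps, of a nonnegative function of the tuple and of the remaining jumps is computed as follows. The tuple is integrated against $(ds\,\nu(dx))^{\otimes K}$, and the remaining jumps are given the law of the whole process.
* *Poincaré's inequality.* The variance of a square integrable functional is at most the $ds\,\nu(dx)$-integral of its expected squared change when the jump $(s,x)$ is added.

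#### 3.3.1 The candidate $G^\circ$ is accepted

The operator $A^\circ$ has norm at most $Cn^{\alpha^\circ+2}$ on bounded functions. Therefore $A^\circ[(G-G^\circ)(\cdot-s)]=O(n^{-\sigma})$. Thus
$$\Lambda(t,s):=A^\circ[G(\cdot-s)](t)-(\Gamma^\circ*\chi_n)(t-s)$$
obeys the bound in Lemma 3.4(i) for $G^\circ$. Let $N(t)=\int_{-2}^{T+1}\Lambda(t,s)\,dL_s$.

Put $\beta_1=\beta(1+\eta)<2$. Then $\int|x|^{\beta_1}\nu(dx)\le C\ell^2$ and $b^{-\beta_1}n^{\beta_1-1}\le n^{-5\eta}$. It follows that
$$\mathbb P(|N(t)|>b/2)\le C\iint\big(|x\Lambda(t,s)/b|^2\wedge1\big)\,\nu(dx)\,ds\le C\ell^2n^{-5\eta}.$$

By symmetry, $\int_I\psi(N)$ has mean zero. Condition 4 gives $(\alpha^\circ+2)\beta_1/2\ge1+\eta$. So the integral of $|\Lambda|^{\beta_1/2}$ in either variable is at most $Cn^{\beta_1/2-1}$. Poincaré's inequality yields
$$\begin{aligned}\operatorname{Var}\int_I\psi(N)&\le\iint\Big(\int_I\min\big(2b,|x\Lambda(t,s)|\big)\,dt\Big)^2\nu(dx)\,ds\\&\le C\ell^2b^{2-\beta_1}n^{\beta_1-2}|I|\ \le\ C\ell^2n^{-5\eta}\varepsilon^2|I| .\end{aligned}$$

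Define $\tilde B$ as $B(N)$, but with the thresholds $b/2$ and $\varepsilon/2$ in (3.4) and with $\psi$ unchanged. Each interval fails with probability at most $C\ell^2n^{-5\eta}$, and there are $O(\ell)$ dyadic scales. Hence $\mathbb E|\tilde B|\le C\ell^3n^{-3\eta}$, and $\mathbb P(|\tilde B|>n^{-\eta})\le n^{-\eta}$.

Now consider tuples of jumps $(t_j,x_j)_{j\le K}$ with $t_j\in I_j$ and $\ell^{-1/2}\le|x_j|\le1$. Since $\nu(\mathbb R)=\infty$, such a tuple exists with probability tending to one. Compute $N$ and $\tilde B$ from the remaining jumps. Let $i_j$ be an index that attains (3.3) for $s=t_j$. Call the tuple *bad* in any of the following cases.

* $|\tilde B|>n^{-\eta}$.
* For some $\tau\in\mathbb Z/n$, more than $K_0$ of the points $t_j+\tau$ lie in $\tilde B$.
* The remaining jumps contribute more than $n^{-\alpha-1/4}$ in modulus to some $\Delta^n_{i_j,k}X$.

If $|\tilde B|\le n^{-\eta}$, only $O(n)$ lags are relevant. The second case then occurs for a set of $(t_j)$ of measure at most $Cn^{1-\eta K_0}\le C/n$. The third case has probability at most $C\ell^2n^{-1/2}$. The admissible jump sizes have $\nu$-mass at most $C\ell$. By Mecke's formula, the expected number of bad tuples tends to 0.

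Take a tuple that is not bad, and put $t'_j=t_j$ and $x'_j=x_j$. Condition (T1) follows from (3.1), (3.3) and (3.6). Here the other $K-1$ selected jumps contribute $O(n^{-\alpha-1})$ at $i_j$, by the choice of the intervals $I_j$.

Let $f$ be $A^\circ Y$ plus the integral of $(\Gamma^\circ*\chi_n)(\cdot-s)$ against the remaining jumps. The same integral against all jumps has expected squared $H^{\lambda^\circ}$-norm at most $C\ell^2$, and the two integrals differ by at most $CK$ in norm. By Lemma 3.4(iii), $f$ is admissible with probability tending to one.

Finally, $y=N+O(n^{-\sigma})$ and $n^{-\sigma}=o(\varepsilon)$. So $B(y)\subset\tilde B$, and (T2) and (T3) hold.

#### 3.3.2 Accepted candidates are anchored at true jumps

If $G^\circ$ and $G'$ are both accepted, then (T1) gives
$$n^{|\alpha-\alpha'|}\le C\ell^5.\tag{3.7}$$
The increments singled out by (T1) for $G'$ are therefore at least $C^{-1}\ell^{-6}n^{-\alpha}$. By (3.6), the jumps below $\ell^{-9}$ and the process $Y$ account for only $O(\ell^{-7}n^{-\alpha})$ of this. With probability tending to one there are at most $\ell^{19}$ larger jumps. By (3.1), for each $j$ there is then a jump $(t_j,x_j)$ with $\ell^{-9}\le|x_j|\le\ell$ and
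$$\operatorname{dist}(t'_j+\theta'_*-t_j,\ \Theta)\le\ell^{27}/n .\tag{3.8}$$
These $K$ jumps are distinct, because the differences of the $t'_j$ are bounded away from 0 and are at most $\delta/2$. Their times lie in $J=[2m+3,2m+7]$.

Call $G'\in\mathcal G_n$ *wrong* if it satisfies (3.7) but its parameters violate (2.1). Fix a wrong $G'$, sizes $x_j$ as above, and arbitrary grid values $X^{\rm rest}$ for the contribution of the remaining jumps. Put
$$u_j=x_jG(\cdot-t_j)-x'_jG'(\cdot-t'_j),\qquad F_j=A'u_j .$$
Let $\mathcal T\subset J^K$ be the set of $(t_j)$ for which there exist admissible $x'_j,t'_j$ satisfying (3.8), and $f$ with $\|f\|_{H^{\lambda'}(W)}\le2\ell^3$, such that
$$y=A'X^{\rm rest}+\sum_jF_j-f$$
satisfies (T2) and (T3). The term $A'Y$ has been absorbed into $f$. We shall prove the deterministic bound
$$|\mathcal T|\le Cn^{-D_0-1}.\tag{3.9}$$

Granting (3.9), Mecke's formula shows that, on the events above, a wrong candidate is accepted with probability at most $n^{D_0}(C\ell^{18})^Kn^{-D_0-1}\to0$. Together with Section 3.3.1, this proves the theorem.

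#### 3.3.3 Isolating one jump

Put $Z_j=(t_j+\Theta+\Sigma')\cup(t'_j+\Theta'+\Sigma')$. Let $\Xi$ be the set (3.5) rounded to $\mathbb Z/n$. By (3.8), every point of $Z_j$ is within $\ell^{28}/n$ of $t_j+\Xi$, and also within $\ell^{28}/n$ of $t'_j+\Xi$.

Assume $\mathcal T\ne\emptyset$, and fix a reference point $(t^0_j)\in\mathcal T$ with associated $y^0,f^0,F^0_j,Z^0_j$. For $(t_j)\in J^K$, call the index $j$ *unlucky* in any of the following cases.

* $t_j+\Xi$ meets $B(y^0)$.
* $t_j$ is within $2n^{-\eta}$ of $t^0_i+\Xi-\Xi$ for some $i\le K$.
* $t_j$ is within $2n^{-\eta}$ of $t_i+\Xi-\Xi$ for some $i<j$.

Given $t_1,\dots,t_{j-1}$, this confines $t_j$ to a set of measure at most $Cn^{-\eta}$. So the points with at least $K_1$ unlucky indices have measure at most $Cn^{-\eta K_1}\le Cn^{-D_0-1}$.

To prove (3.9), suppose that some $(t_j)\in\mathcal T$ has fewer than $K_1$ unlucky indices. We show that $G'$ is then not wrong.

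If $j$ is lucky and $t_j$ is within $n^{-\eta}$ of $t_i+\Xi-\Xi$ for some $i>j$, then $i$ is unlucky. Each $i$ does this to at most $M^2$ lucky indices, because lucky times are more than $2n^{-\eta}$ apart. By (T3), the set $t'_j+\Xi$ meets $B(y)$ for at most $MK_0$ indices. The choice of $K$ thus leaves an index $j$ with two properties.

* **(a)** $Z_j$ is at distance at least $n^{-\eta}/2$ from all $Z_i$ with $i\ne j$, and from all $Z^0_i$.
* **(b)** Each point of $Z_j$ is within $\ell^{28}/n$ of a point outside $B(y)$, and within $\ell^{28}/n$ of a point outside $B(y^0)$.

We fix this $j$ from now on.

#### 3.3.4 The filtered difference is small

Put $R=n^{\kappa/\lambda'}$, so that $n^{\kappa/\sigma}\le R\le n^{1-\beta/2}$. Extend $f^0-f$ to $\mathbb R$ and split it at frequency $R$ as $f_1+v$. Then $\|f_1^{(r)}\|_\infty\le C\ell^3R^r$ and $\|v\|_2\le C\ell^3n^{-\kappa}\le\varepsilon$. The term $A'X^{\rm rest}$ cancels in $y-y^0$, so
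$$y-y^0=w+v,\qquad w=F_j+F^*,\qquad F^*=\sum_{i\ne j}F_i-\sum_iF^0_i+f_1 .$$

Write $D(t)=\operatorname{dist}(t,Z_j)+1/n$. By Lemma 3.4(ii) and (a),
$$|F_j^{(r)}(t)|\le C_rn^{\sigma+1}D(t)^{-r},\qquad|(F^*)^{(r)}(t)|\le C_rn^{\sigma+1}R^r\quad\text{when }D(t)\le3/R .\tag{3.10}$$
Let $\mathcal U=\{t:\operatorname{dist}(t,Z_j)\le1/R\}$, which lies well inside $W$. For $t\in\mathcal U$, take the dyadic interval $I\ni t$ with $n^{-\eta}D(t)/2<|I|\le n^{-\eta}D(t)$. By (3.10), $w$ differs on $I$ by at most $\varepsilon$ from a Taylor polynomial $P$ whose degree does not depend on $n$.

Let $S=\max_I|P|$. By Markov's inequality for polynomials, there is a dyadic $I'\subset I$ with $|I'|\ge|I|/C$ on which $|P|\ge S/2$. We have $n^{2\eta}|I'|>2D(t)+\ell^{28}/n$. Hence, by (b), $I'$ is quiet for both $y$ and $y^0$.

Suppose that $S\ge6\varepsilon$ and, say, that $P>0$ on $I'$. Then $w\ge S/3$ on $I'$. Since $\psi$ is nondecreasing and 1-Lipschitz, $\psi(y)-\psi(y^0)\ge-|v|$ on $I'$. On at least half of $I'$ neither function is clipped, and there the difference equals $w+v$. Thus
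$$2\varepsilon|I'|^{1/2}\ge\int_{I'}\big(\psi(y)-\psi(y^0)\big)\ge S|I'|/6-\varepsilon|I'|^{1/2}.$$
In all cases, therefore, $|w(t)|\le C\varepsilon n^{\eta/2}D(t)^{-1/2}$. It follows that $\|w\|_{L^2(\mathcal U)}\le n^\eta\varepsilon$.

Choose a smooth $\phi$ supported in $\mathcal U$, equal to 1 within distance $1/(2R)$ of $Z_j$, and with $|\phi^{(r)}|\le C_rR^r$. Then
$$F_j=\phi w+\big((1-\phi)F_j-\phi F^*\big).$$
By (3.10) and Lemma 3.4(ii), the $r$th derivative of the second summand has $L^2$-norm at most $C_rn^{\sigma+1}R^r$. Put $R_1=n^\eta R$ and take $r$ large. We obtain
$$\|\hat F_j\|_{L^2(|\xi|\ge R_1)}\le Cn^\eta\varepsilon .\tag{3.11}$$

#### 3.3.5 Removing the filter and reading off the rates

Let $\tilde u(\xi)=n^{-1}\sum_iu_j(i/n)e^{-\mathrm i\xi i/n}$. Then $|\tilde u|\le C\ell$ and $\hat F_j=\hat Q'\chi(\cdot/n)\tilde u$. Define $v_1$ by
$$\hat v_1(\xi)=\xi_+^{\alpha'+1}\big(1-\chi(\xi/R_1)\big)\chi(\xi/n)\tilde u(\xi).$$
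By (S1), the $L^2$-norm of $v_1$ outside $[-1,T+1]$ is at most $\varepsilon$. Lemma 3.2(ii), Lemma 3.3 and (3.11) give
$$\|v_1\|_2\le Cn^\eta\varepsilon+CR_1^{-\delta}\|v_1\|_2 .$$
Hence $\|v_1\|_2\le Cn^\eta\varepsilon$.

On $\mathbb Z/n$ we have $u_j=u_{\rm low}+u_{\rm high}$. The Fourier transforms of these two real functions are the restrictions of $\tilde u$ to $|\xi|\le5R_1$ and to $5R_1<|\xi|\le\pi n$. We have just shown that $\|u_{\rm high}\|_{H^{\alpha'+1}}\le Cn^\eta\varepsilon$.

Let
$$n^{-1+\eta}\le h\le h_{\max}:=n^{-\kappa/\lambda-3\eta}.\tag{3.12}$$
Splitting at frequency $1/h$ and using the Cauchy–Schwarz inequality, we see that on each interval of length $4h$ the function $u_{\rm high}$ is within $Cn^\eta\varepsilon h^{\alpha'+1/2}$ of a polynomial of degree less than $k$. By (3.7), $hR_1\le n^{-\eta}$. So $u_{\rm low}$ is approximated at least as well by a Taylor polynomial of a large fixed degree $k'$.

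Proposition 3.1 therefore applies to $u_j$. With $C_1=3+6/\beta$, its quantity $\omega$ is at most
$$\omega_z(h)=n^{-\kappa+C_1\eta}h^{1/2-d_z}.$$
The same holds for the singularities of $G'$, with $\alpha'_{z'}-\alpha$ in place of $d_z$.

All these differences of powers are at most $\lambda-1/\beta$. Hence $\omega_z(h_{\max})\le n^{(C_1+3\sigma)\eta}h_{\max}\to0$, and likewise for $G'$. So every point of $t_j+\Theta$ is within $o(1)$ of $t'_j+\Theta'$, and conversely. Both sets are $\delta$-separated, so $l'=l$ and the matching preserves the indices. For every $h$ in (3.12) with $\omega_z(h)\to0$ we now have
$$|t_j+\theta_z-t'_j-\theta'_z|\le Cn^{-\kappa+C_1\eta}h^{3/2-d_z},\qquad|\alpha_z-\alpha'_z|\le Cn^{-\kappa+C_1\eta}h^{1/2-d_z}.\tag{3.13}$$

For the power, take $h=n^{-1+\eta}$ if $d_z\le1/2$, and $h=h_{\max}$ otherwise. This gives the bound $n^{-\tilde\rho(d_z)+C\eta}$.

For the location, take $h=h_{\max}$ if $d_z\ge3/2$. If $d_z<3/2$, take $h=n^{-a+C_2\eta}$ with $C_2=1+4C_1/\kappa$, where
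$$a=1\ \text{ if }d_z\le1/\beta,\qquad a=\kappa/(d_z-1/2)\ \text{ otherwise}.$$
This $h$ lies in (3.12), since $a-\kappa/\lambda\ge\min(\beta/2,\kappa/\sigma^2)$. If $d_z-1/2\ge\kappa/2$, then $\omega_z(h)\le n^{-C_1\eta}$. Otherwise $\omega_z(h)\le n^{-\kappa/2+C_1\eta}$. So (3.13) applies, and in every case its first bound is at most $n^{-\rho(d_z)+C\eta}$.

The same bound for $z=0$ controls $t_j-t'_j$. Therefore $|\theta_z-\theta'_z|\le n^{-\rho(d_0\vee d_z)+C\eta}$. For small $\eta$ the candidate $G'$ thus satisfies (2.1), so it is not wrong. This proves (3.9), and with it Theorem 2.2. ∎

### 3.4 Proof of Theorem 2.3

Constants may now depend on $g$ and $T$. The functions $\hat e_z$ in (2.2) are again symbols of order $-\alpha_z-1$, with nonzero leading coefficients. For a function $v$ put
$$\|v\|_n=\sup\Big\{\Big|\sum_{0\le i\le nT}a_iv(i/n)\Big|:\ \Big\|\sum_{0\le i\le nT}a_i\delta_{i/n}\Big\|_{H^{-\alpha-1}}\le1\Big\}.$$
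Duality, and Parseval's identity on $[-\pi n,\pi n]$, give
$$\|v\|_n\le C\|v\|_{H^{\alpha+1}},\qquad\|v\|_n\le Cn^{\alpha+1/2}\Big(\sum_iv(i/n)^2\Big)^{1/2}.\tag{3.14}$$

#### 3.4.1 A bound in total variation

**Proposition 3.5.** *Let $L$ be symmetric $\beta$-stable. Let $g_n$ be $g$ with at most one $\theta_z$, $z\ge1$, moved by at most $1/n$. Put*
$$X_t=\int g_n(t-s)\,dL_s,\qquad X'_t=X_t+\int D_s(t)\,dL_s,\qquad t\in[0,T].$$
*Here $D$ may depend on $n$, is bounded, and vanishes for $s$ outside a fixed bounded interval. Suppose that, for some $\gamma>0$,*
$$\Big(\int\|D_s\|_n^\beta\,ds\Big)^{1/\beta}=O(n^{-\kappa-\gamma}).$$
*Then the total variation distance between the laws of the two samples tends to 0.*

*Proof.* We first show that every real $w\in H^{-\alpha-1}$ supported in $[0,T]$ satisfies
$$\|w\|_{H^{-\alpha-1}}\le C\|g_n*w\|_2 .\tag{3.15}$$
Apply Lemma 3.3, with $\delta$ small and $V$ the polynomial $p$ of $g_n$, to $\hat v=\xi_+^{-\alpha-1}(1-\chi)\hat w$. Use (S1) to bound $v$ outside $[-1,T+1]$. This gives (3.15) with an additional term $C\|w\|_{H^{-\alpha-1-\delta}}$ on the right.

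If (3.15) failed for arbitrarily large $n$, there would be $w_n$ of unit norm with $g_n*w_n\to0$ in $L^2$. By Rellich's theorem, a subsequence converges in $H^{-\alpha-1-\delta}$ to some $w$. The weaker inequality shows that $w\ne0$. But $\hat g\hat w=0$, and both factors are nonzero entire functions. This contradiction proves (3.15).

Now let $w=\sum_ia_i\delta_{i/n}$ have unit norm in $H^{-\alpha-1}$, and put $F(s)=\sum_ia_ig_n(i/n-s)$. By (3.15), $\|F\|_2\ge1/C$. Fix $0<\mu<\min(\alpha,1/2)$. Since $\hat w$ has period $2\pi n$,
$$\|F\|_{H^{1/2+\mu}}\le C\|w\|_{H^{\mu-\alpha-1/2}}\le Cn^{1/2+\mu}.$$
Partition $\mathbb R$ into cells $I$ of length $h=1/(Nn)$. The fractional Morrey inequality on each cell gives
$$h\sum_I(\operatorname{osc}_IF)^2\le Ch^{1+2\mu}\|F\|^2_{H^{1/2+\mu}}\le CN^{-1-2\mu}.$$
For a large fixed $N$ it follows that $h\sum_I\inf_IF^2\ge1/C$.

Represent $L$ as a Brownian motion subordinated by an independent $\beta/2$-stable subordinator $U$. Given $U$, both samples are centred Gaussian, and $\int F\,dL$ has variance $\int F^2\,dU$. The Laplace transform of $U_h$ gives
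$$\mathbb P(U_h\le n^{-2/\beta-\gamma})\le\exp(1-n^{\gamma\beta/2}/C).$$
Only $O(n)$ cells are relevant. So, with probability tending to one, $\int F^2\,dU\ge n^{-2\kappa-\gamma}/C$ simultaneously for all such $w$.

Write the conditional covariance matrices as $\mathbf C=\mathbf G\mathbf G^*$ and $\mathbf C'=(\mathbf G+\mathbf D)(\mathbf G+\mathbf D)^*$. Here $\mathbf G$ and $\mathbf D$ are the operators on $L^2(dU)$ with kernels $g_n(i/n-s)$ and $D_s(i/n)$. On the event above,
$$\Delta^2:=\|\mathbf C^{-1/2}\mathbf D\|_{\rm HS}^2\le Cn^{2\kappa+\gamma}\int\|D_s\|_n^2\,dU_s .$$
The last integral has the law of $(\int\|D_s\|_n^\beta\,ds)^{2/\beta}U_1$. Hence $\Delta\to0$ in probability.

Since $\mathbf C^{-1/2}\mathbf G$ has operator norm 1,
$$\|\mathbf C^{-1/2}\mathbf C'\mathbf C^{-1/2}-\mathrm{Id}\|_{\rm HS}\le2\Delta+\Delta^2 .$$
By Pinsker's inequality for Gaussian laws, the conditional total variation distance is at most $\min(1,C\Delta)$. Taking expectations completes the proof. ∎

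#### 3.4.2 Size of the perturbations

Put $R=n^{\kappa/\lambda}$. Choose $\varphi\in C_c^\infty(0,1)$ with integral 1 and vanishing moments of orders $1,\dots,k$. Let $\varphi_R=R\varphi(R\,\cdot)$.

**Lemma 3.6.** *Let $\hat E$ be a symbol of order $-\alpha-1-a$, where $a>-\alpha-1$. Let $\mu=0$ if $\alpha+a>0$, and let $\mu>-\alpha-a$ otherwise.*

*(i) If $a<1/2$, then $\|E(\cdot-s)\|_n\le Cn^{1/2-a}\operatorname{dist}(ns,\mathbb Z)^{-\mu}$.*

*(ii) If $1/2\le a<\lambda+1/2$, then*
$$\|(E-E*\varphi_R)(\cdot-s)\|_n\le C\ell R^{1/2-a},\qquad\|E*\varphi_R\|_{H^\sigma}\le CR^{\lambda+1/2-a}.$$

*Proof.* For (i), $\|E*\chi_n\|_{H^{\alpha+1}}\le Cn^{1/2-a}$. A dyadic decomposition of the higher frequencies gives
$$|(E-E*\chi_n)(t)|\le C\sum_{j\ge0}(2^jn)^{-\alpha-a}(1+2^jn|t|)^{-2-\mu}\le Cn^{-\alpha-a}|nt|^{-\mu}(1+n|t|)^{-2}.$$
Apply the two bounds in (3.14) to these two parts.

For (ii), split $E-E*\varphi_R$ in the same way. Use $|1-\hat\varphi(\xi/R)|\le C\min(1,|\xi|/R)^k$ for the low frequencies and $n^{1/2-a}\le R^{1/2-a}$ for the high ones. The $H^\sigma$-bound follows by direct integration. ∎

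#### 3.4.3 The alternatives

For (i) and (ii) it suffices to find two kernels in $\mathcal N$ whose parameters differ by $r$, where $r$ is twice the stated error, and whose sample laws merge in total variation.

**Locations.** Choose $y\in\{0,z\}$ with $d:=d_y=d_0\vee d_z$, and let $r=2n^{-\rho(d)-\gamma}$. Moving the singularity $y$ to the left by $r$ adds to $g$ the function
$$D=\int_0^re'_y(\cdot-\theta_y+u)\,du .$$
If $y=0$, we afterwards translate the whole kernel to the right by $r$. By stationarity this does not change the law of $X$. In either case $\theta_z$ changes by $r$. Lemma 3.6 applies to $e'_y$ with $a=d-1$. We verify the hypothesis of Proposition 3.5 in four cases, which together cover part (i).

*Case 1: $d<\min(1/\beta,3/2)$ and $\alpha_y>1-1/\beta$.* We can choose $\mu$ with $\mu\max(\beta,1)<1$. By Lemma 3.6(i) and Minkowski's inequality, the $L^{\max(\beta,1)}$-norm of $s\mapsto\|D(\cdot-s)\|_n$ is at most $Crn^{3/2-d}\le Cn^{-\kappa-\gamma}$. The $L^\beta$-norm obeys the same bound, because the function has bounded support.

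*Case 2: $1/\beta\le d<3/2$.* Here
$$\|D\|^2_{H^{\alpha+1}}\le C\int\min(1,r^2\xi^2)(1+|\xi|)^{-2d}\,d\xi\le Cr^{2d-1}\le Cn^{-2\kappa-\gamma(2d-1)},$$
and (3.14) applies.

*Case 3: $d\ge3/2$.* Now $r=2n^{-\kappa-\gamma}R^{d-3/2}$. Use the alternative $g+D-D*\varphi_R$. By Lemma 3.6(ii),
$$\|(D-D*\varphi_R)(\cdot-s)\|_n\le C\ell n^{-\kappa-\gamma},\qquad\|D*\varphi_R\|_{H^\sigma}\le Cn^{-\gamma}.$$
Since $\varphi$ is supported in $(0,1)$, the alternative belongs to $\mathcal N$, after translation if $y=0$.

*Case 4: $d=0$ and $\alpha\le1-1/\beta$.* The integral in Case 1 now diverges, because of echoes that fall close to the grid. We avoid them by a time change.

Take $y=z$. Form $g_n$ by moving $\theta_z$ by at most $1/n$, so that $\operatorname{dist}(n(\theta_z-\theta_{z'}),\mathbb Z)\ge c:=1/(4l)$ for all $z'\ne z$. Let $\tilde g_n$ be $g_n$ with $\theta_z$ replaced by $\theta_z-r$. Choose a smooth 1-periodic $\phi$ with values in $[0,1]$, equal to 1 within $c/4$ of $\mathbb Z$ and equal to 0 at distance at least $c/2$ from $\mathbb Z$. Put $\Phi(s)=s+r\phi(n(s+\theta_z))$. Then $\Phi'=1+O(nr)$, and $nr\to0$.

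By a change of variables in the characteristic function, the moving average with kernel $\tilde g_n$ has the same law as
$$\int\tilde g_n(t-\Phi(s))\,\Phi'(s)^{1/\beta}\,dL_s .$$
Compare $\tilde g_n(\cdot-\Phi(s))$ with $g_n(\cdot-s)$. The term with index $z$ is shifted by $r(1-\phi)$, and the other terms by $r\phi$. So a term is shifted only when its singular point is at distance at least $c/(4n)$ from $\mathbb Z/n$. By Lemma 3.6(i) with $a=-1$, the difference has $\|\cdot\|_n$-norm at most $Crn^{3/2}$. By the same lemma with $a=0$, the factor $\Phi'^{1/\beta}$ adds at most $Cnr\cdot n^{1/2}$. Since $rn^{3/2}=2n^{-\kappa-\gamma}$, Proposition 3.5 applies. This completes part (i).

**Powers.** Increase $\alpha_z$, and all powers equal to it, by $r=2n^{-\tilde\rho(d_z)-\gamma}$. The change $D$ of the kernel is a finite sum of translates of integrals $\int_0^rE_u\,du$, where $E_u$ is a derivative with respect to the power. Lemma 3.6 applies uniformly to $E_u$, with $a=d_z-\gamma'$ and $\mu=0$, for any small $\gamma'\in(0,\gamma/2)$.

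If $d_z\le1/2$, part (i) of the lemma gives $\|D(\cdot-s)\|_n\le Cn^{-\kappa-\gamma/2}$. If $d_z>1/2$, take $\gamma'<d_z-1/2$ and use $g+D-D*\varphi_R$. Part (ii) of the lemma then gives
$$\|(D-D*\varphi_R)(\cdot-s)\|_n\le C\ell n^{-\kappa-\gamma/2},\qquad\|D*\varphi_R\|_{H^\sigma}\le Cn^{-\gamma/2}.$$
Proposition 3.5 proves part (ii).

**The Brownian case.** Repeat the last step of the proof of Proposition 3.5 with $U_s=s$, using (3.15) directly. For the location shift $D$, the total variation distance is then at most $C\|D\|_{H^{\alpha+1}}$, uniformly in $n$. If $d>1/2$, the integral in Case 2 tends to 0 as $r\to0$. Hence two fixed kernels in $\mathcal N$ with different $\theta_z$ have sample laws at distance at most $1/2$ for all $n$. No estimator can be consistent at both. ∎
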